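# Optimal gaits of soft robotic crawlers need not be periodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gait design usually starts from the assumption that the best motion repeats itself. We show that this assumption can fail for a standard soft crawler: a chain of $N$ identical viscoelastic segments with sigmoidal anisotropic friction, rewarded for speed and charged for effort and strain. We optimize over all motions with bounded strain and velocity. We work near the onset of locomotion, with light damping, weak friction, expensive actuation, and a backward-to-forward friction ratio close to $2+\sqrt3$. If a single vibration mode is cheapest, as it always is for $N=2$, the global optimum is a periodic gait. For every odd $N\ge3$, there is a parameter set of positive Lebesgue measure, near a tie between the two middle modes, on which the global optimum is quasi-periodic with two incommensurate frequencies. On this set every periodic gait is outperformed by another periodic gait, so no optimal period exists. The proof combines a global storage function with a KAM construction.

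## I. Introduction

Rhythm is the most visible feature of locomotion. Worms, larvae and the soft robots modeled on them advance by repeating a cycle of contractions, and the circuits that drive them are commonly described as oscillators [2]. Gait optimization has inherited this view and searches over cycles. That approach has identified peristaltic waves as optimal at small deformation [3], [4], and has produced optimal cycles for a two-piece worm [5].

Closest to the present work, Shen, Leonard, Bamieh and Arbelaiz [1] study a soft two-segment crawler. They show that resonance is the best sinusoidal forcing within a describing function approximation, and they compute gaits of a prescribed period by Optimal Periodic Control (OPC). They propose multi-segment crawlers as a next step. We address the question underlying that program: *is the best way to crawl periodic at all?*

We give two answers, both for the exact nonlinear dynamics near the onset of locomotion, in the parameter regime (5) below. First, when one vibration mode is cheapest, a *periodic gait close to resonance is globally optimal*. This covers the two-segment crawler. Second, and this is the main result, for every odd $N\ge3$ there is a positive-measure set of parameters on which *the optimal motion has two incommensurate rhythms and no periodic gait is optimal*. To our knowledge, this is the first proof that the optimal motion of a crawler model can be aperiodic.

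The proof draws on three earlier lines of work. The $\pi$-test [6], [7] detects when a small oscillation improves on a steady state. Storage functions [8] certify steady, periodic and more general optimal regimes [9], [10]. In Lagrangian mechanics, full-dimensional invariant tori minimize the action for a prescribed rotation [11], [12]. Here the system is underactuated, the torus has lower dimension, and the objective itself selects the frequencies. We use the KAM method for hyperbolic tori [13], [14] in a form that produces a storage function.

The model is set up in §II and the results are stated in §III. We build a global storage function at the onset in §IV and complete the proofs in §V. Limitations are discussed in §VI, and two technical lemmas are proved in the Appendix.

## II. Model of the multi-segment crawler

### A. Crawler dynamics

Let $x\in\mathbb R^N$ be the segment displacements, $v=\dot x$ the velocities, and $(Dx)_i=x_i-x_{i+1}$ the strains. The actuator forces are $f\in\mathbb R^{N-1}$. The dimensionless dynamics are
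$$\ddot x=\gamma\,\sigma(\dot x)+D^\top(f-Dx-\zeta D\dot x),\tag{1}$$
with friction strength $\gamma>0$ and damping $\zeta>0$. The friction law acts componentwise and is the asymmetric sigmoid
$$\sigma(v)=\frac{2(1-e^v)}{(1+d)e^v+1-d}=-v+\frac d2v^2+\frac{1-3d^2}{12}v^3+\frac{d(3d^2-2)}{24}v^4+\cdots,\tag{2}$$
where $0<d<1$. The ratio of backward to forward sliding friction is $(1+d)/(1-d)$. For $N=2$ this is the model of [1], after rescaling time, length and force.

### B. Problem formulation

A *motion* is a solution of (1) on $[0,\infty)$ with $f\in L^2_{\rm loc}$ and bounded state $z=(Dx,\dot x)$. Its performance is
$$\mathcal J=\limsup_{T\to\infty}\frac1T\int_0^T\ell\,dt,\qquad \ell=\sum_i\dot x_i-\alpha|f|^2-\beta|Dx|^2,\tag{3}$$
with $\alpha,\beta>0$. Let $\mathcal J^*$ be the supremum over all motions. A *periodic gait* is a motion for which $(z,f)$ is periodic. For such gaits and $N=2$, (3) is the OPC objective of [1].

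### C. Modal coordinates

For $1\le k\le N-1$, the natural frequencies and orthonormal mode shapes are
$$\omega_k=2\sin\frac{k\pi}{2N},\qquad \phi_k(i)=\sqrt{\frac2N}\cos\frac{k\pi(i-\frac12)}{N}.$$
Write $v=V\mathbf 1+X$ with $X=\sum w_k\phi_k$, so that $V$ is the speed of the center of mass. Let $s_k$ and $f_k$ be the components of $Dx$ and $f$ in the orthonormal basis $D\phi_k/\omega_k$. Define
$$r=\sqrt{1+\beta/\alpha},\quad \Omega_k=\sqrt r\,\omega_k,\quad c_k=\zeta\omega_k+\frac\gamma{\omega_k},\quad g_k=\alpha\big(2(r-1)+c_k^2\big)-\frac d2.\tag{4}$$
As §IV shows, $g_k$ is the net cost of a small oscillation in mode $k$.

## III. Crawling with two rhythms can be optimal

Put $d_0=1/\sqrt3$, which gives the friction ratio $2+\sqrt3$. We work in the open parameter regime
$$\alpha>1/\varepsilon,\qquad \eta:=\alpha(\gamma+\zeta)^2<\varepsilon,\qquad |d-d_0|<\eta,\tag{5}$$
where $\varepsilon>0$ is sufficiently small, depending only on $N$. In this regime there is a unique $\beta_c>0$ at which $\min_kg_k=0$.

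### A. One cheapest mode

**Theorem III.1 (Periodic onset).** *Let $N\ge2$ and assume (5).*

*(a) If $\beta\ge\beta_c$, then $\mathcal J^*=0$, so resting is optimal.*

*(b) Suppose that $c_k$ has a unique minimizer $k$, as it does when $N=2$. For all $\beta<\beta_c$ sufficiently close to $\beta_c$, the value $\mathcal J^*$ is positive and is attained by a periodic gait. This gait is unique among periodic gaits, up to shifts in time and position. Its frequency tends to $\omega_k(1+\beta_c/\alpha)^{1/4}$ as $\beta\to\beta_c$.*

### B. Two cheapest modes

Let $N=2m+1$. Since $\omega_m\omega_{m+1}=2\cos(\pi/2N)$, modes $m$ and $m+1$ tie for the smallest $c_k$ at
$$\zeta_c=\frac{\gamma}{2\cos(\pi/2N)}.$$
Let $(\alpha,\gamma,d)$ range over any compact box with nonempty interior on which (5) holds with $\zeta=\zeta_c$.

At $(\beta_c,\zeta_c)$, the costs $g_m$ and $g_{m+1}$ have the same positive $\beta$-derivative and different $\zeta$-derivatives. We may therefore specify nearby values of $(\beta,\zeta)$ by
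$$g_m=-(1+\tau)\mu^2,\qquad g_{m+1}=-(1-\tau)\mu^2,\qquad |\tau|\le\tfrac13,\quad 0<\mu<\mu_0.\tag{6}$$
This defines a wedge $\mathcal W$ with nonempty interior in the space of all five parameters. A *ray* of $\mathcal W$ is obtained by varying only $\mu$.

**Theorem III.2 (Aperiodic optimal gaits).** *Let $N\ge3$ be odd, let $\mathcal W$ be as above, and take $\mu_0$ sufficiently small.*

*(a) There is a relatively closed set $\mathcal G\subset\mathcal W$ that meets every initial segment of every ray in positive length. In particular, $\mathcal G$ has positive Lebesgue measure. For parameters in $\mathcal G$:*

- *The value $\mathcal J^*$ is positive. It is attained by quasi-periodic motions, each dense in an analytic two-torus $\mathcal T$ in state space. Their frequencies $\Omega_m+O(\mu)$ and $\Omega_{m+1}+O(\mu)$ are rationally independent.*
- *Every optimal motion satisfies $\liminf_{T\to\infty}\frac1T\int_0^T\operatorname{dist}(z,\mathcal T)^2dt=0$.*
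- *The supremum of $\mathcal J$ over periodic gaits equals $\mathcal J^*$, but no periodic gait attains it.*

*(b) Everywhere in $\mathcal W$ we have $\mathcal J^*>0$, and every periodic gait of period at most $\mu^{-1/4}$ satisfies*
$$\mathcal J\le\left(\frac{21(1+|\tau|)^2}{30+70\tau^2}+C_N\varepsilon\right)\mathcal J^*.\tag{7}$$

Two observations help to interpret these results.

- **Why two rhythms help.** To fourth order, the friction law favors velocity fluctuations of small kurtosis. For $N=3$, the mode $(1,0,-1)$ leaves the middle segment idle, while $(1,-2,1)$ overloads it. Either mode alone has kurtosis $9/4$, and their equal mixture has $15/8$. The mixture wins, and its two frequencies have ratio close to $\sqrt3$.
- **What a fixed period costs.** At the center of the wedge, (7) says that an OPC design with any fixed period loses at least about 30% of the optimal net performance as $\mu\to0$, whatever waveform it uses.

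## IV. Storage functions: a global bound at the onset

### A. Representations of the problem

A *representation* consists of smooth $F,G$ and an input $u$, equal to $\sqrt\alpha\,(f_k)_k$ plus a smooth function of $z$, such that
$$\dot z=F(z)+Bu,\qquad -\ell=|u|^2+G(z)+\tfrac{d}{dt}(\text{a smooth function of }z).\tag{8}$$
Here $Bu$ adds $\omega_ku_k/\sqrt\alpha$ to $\dot w_k$. Since motions are bounded, the total derivative does not affect $\mathcal J$. The associated Hamiltonian is
$$H(z,p)=p\cdot F(z)+\tfrac14|B^\top p|^2-G(z).\tag{9}$$
For any smooth $W(z)$,
$$|u|^2+G-\dot W=\big|u-\tfrac12B^\top dW\big|^2-H(z,dW).$$
Thus *adding the storage* $W$ gives a new representation. In it, $G$ is replaced by $-H(z,dW)$ and the Hamiltonian by $H(z,p+dW)$.

To obtain a first representation, set
$$a_k=w_k+i\sqrt r\,s_k,\qquad u_k=\sqrt\alpha\,\big(f_k+(r-1)s_k-c_kw_k\big),\qquad n_k=\gamma\,\phi_k\cdot(\sigma(v)+v).$$
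We identify $z$ with $(V,a)$. The dynamics become
$$\dot V=\frac\gamma N\sum_i\sigma(v_i),\qquad \dot a_k=i\Omega_ka_k+n_k+\frac{\omega_k}{\sqrt\alpha}u_k.\tag{10}$$
Expanding the squares gives
$$\alpha f_k^2+\beta s_k^2=u_k^2+\big(g_k+\tfrac d2\big)w_k^2+\Gamma_k+\frac{\alpha}{\omega_k}\frac d{dt}\big[c_k(s_k^2+w_k^2)-2(r-1)s_kw_k\big],$$
where $\Gamma_k=-2\alpha\big(c_kw_k-(r-1)s_k\big)n_k/\omega_k$. Hence (8) holds with the drift $F^0$ of (10) and
$$G^0=\tfrac d2|w|^2-NV+\sum g_kw_k^2+\Gamma,\qquad \Gamma=\sum\Gamma_k.\tag{11}$$

Trial gaits will be built by prescribing the strain, as in [15].

**Lemma IV.1.** *In any representation, let $\tilde z(t)$, $t\in\mathbb R$, stay in a fixed bounded set, with $\|\dot{\tilde z}-F(\tilde z)\|_{C^1}\le\delta\le1$. Then there is a motion with the same strain and with $|z-\tilde z|+|u|\le C\delta$. It is periodic if $\tilde z$ is.*

*Proof.* The strain determines $w_k=\dot s_k/\omega_k$, which is within $C\delta$ of $\tilde w_k$ in $C^1$. The scalar equation for $V$ points inward for large $|V|$. It is uniformly contracting on bounded sets because $\sigma'<0$. So it has a unique bounded solution on $\mathbb R$, which inherits any period and lies within $C\delta$ of $\tilde V$. The equation for $w$ then determines $u=O(\delta)$. ∎

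### B. The friction term

In the rest of §IV, constants depend only on $N$. Let $\sigma_0$ be the law (2) with $d=d_0$. Equivalently,
$$\sigma_0(v)=-3\big(\tanh\tfrac{v+v_0}2-d_0\big),\qquad \tanh\tfrac{v_0}{2}=d_0.$$
The following inequality, proved in Appendix A, controls motions of large amplitude.

**Lemma IV.2.** *Let $Y\not\equiv0$ be a random variable with finitely many values. If $\mathbb E\,\sigma_0(Y)=0$, then $\mathbb EY<\frac{d_0}2\operatorname{Var}Y$.*

For a function $\nu(V)$, define
$$\mathcal E(V,w)=\tfrac{d_0}2|w|^2-NV-\nu(V)\sum_i\sigma_0(V+X_i),\qquad \bar{\mathcal E}(V,a)=\int_0^1\mathcal E(V,w^t)\,dt,\tag{12}$$
where $w_k^t=\operatorname{Re}(e^{i\omega_kt}a_k)$. We also write
$$\mathcal N=\min(V^2,|V|)+\min(|a|^4,|a|^2),\qquad m_j=\tfrac1N\sum_iX_i^j.$$
Near the origin, $O_j$ means $O\big((|V|^{1/2}+|a|)^j\big)$.

**Lemma IV.3.** *There is a smooth $\nu$, equal to $1+d_0V$ near zero, such that everywhere*
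$$\bar{\mathcal E}\ge c\,\mathcal N,\qquad |\mathcal E_w|\le C|w|,\qquad |\mathcal E_V|\le C(1+|V|).$$
*Near the origin, $\mathcal E=\mathcal E_4+O_5$, where*
$$\mathcal E_4=\frac{Nd_0}2\Big(V-\frac{d_0}2m_2\Big)^2+\frac{Nd_0}{24}(m_4-m_2^2).\tag{13}$$

*Proof.* Since $\bar{\mathcal E}$ is affine in $\nu(V)$, we can choose $\nu$ locally in $V$ and then use a partition of unity.

*Small $V$.* Take $\nu=1+d_0V$. Expansion (2) gives (13), and both of its terms are nonnegative. Suppose $\mathcal E_4(V,w^t)=0$ for all $t\in[0,1]$. Then every $X_i^2$ equals the constant $2V/d_0$, so $w^t$ is constant. This forces $a=0$ and $V=0$. By homogeneity, $\bar{\mathcal E}\ge c\mathcal N$ near the origin.

At $V=0$ we have $\mathcal E=\sum_i\big(\frac{d_0}2X_i^2-X_i-\sigma_0(X_i)\big)$. This is positive for $X\neq0$, because $\sigma_0''$ attains its maximum $d_0$ only at zero. Continuity and the boundedness of $\sigma_0$ now give $\bar{\mathcal E}\ge c\mathcal N$ for all $a$ and all small $|V|$.

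*Negative $V$.* Take $\nu=0$.

*Positive $V$.* Write $\mathcal E=P(X)-\nu\Sigma(X)$, where $P=\frac{d_0}2|X|^2-NV$ and $\Sigma=\sum_i\sigma_0(V+X_i)$. Apply Lemma IV.2 to $V+X_i$, with $i$ uniform and $X$ random. It shows that any finite mixture of points $X\perp\mathbf 1$ with $\mathbb E\Sigma=0$ has $\mathbb EP>0$. Consequently $P>0$ on $\{\Sigma=0\}$, and
$$\frac{P(X)}{\Sigma(X)}>\frac{P(X')}{\Sigma(X')}\qquad\text{whenever }\Sigma(X)>0>\Sigma(X').$$
Since $P$ is coercive and $\Sigma$ is bounded, the infimum on the left and the supremum on the right are attained whenever the sets are nonempty. Any $\nu$ strictly between them gives $\mathcal E>0$ for all $X$. The same $\nu$ works for nearby $V$.

*Large $V$.* Take $\nu=2V/|\sigma_0(1)|$. If $|X|\le V/2$, then all $v_i\ge1$, so $\mathcal E\ge\frac{d_0}2|X|^2+NV$. If $|X|>V/2$, the quadratic term dominates. In both cases $\mathcal E\ge c(|w|^2+V)$. The same two cases give $|\mathcal E_w|\le C|w|$, using the exponential decay of $\sigma_0''$ in the first. The remaining derivative bounds are immediate. ∎

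### C. The storage function

**Proposition IV.4.** *Assume (5) and $\beta=\beta_c$. There is a smooth storage $W$, analytic near the origin, whose addition to (11) gives*
$$\Big|G-\bar{\mathcal E}-\tfrac12\sum g_k|a_k|^2\Big|\le C\varepsilon\,\mathcal N+\tfrac14\sum g_k|a_k|^2.\tag{14}$$
*In particular, $G\ge c\mathcal N+\frac14\sum g_k|a_k|^2$.*

*Proof.* Put $\varepsilon'=\sqrt{\varepsilon\eta}\le\varepsilon$. By (5), each of $\gamma$, $\eta$ and $|d-d_0|$ is at most $\varepsilon'$. Also $0<\alpha(r-1)\le d/4$ and $0\le g_k\le C\eta$.

*The spectral gap.* The function $\zeta\omega+\gamma/\omega$ is convex, so the two cheapest modes can be chosen adjacent. Let $a'$ collect these two modes, or the only mode if $N=2$. Let $a''$ collect the others.

Three modes never tie for the minimum, even if $\gamma$ or $\zeta$ vanishes. Homogeneity and compactness of the segment $\gamma+\zeta=1$ therefore give $g_k\ge c\eta$ for the modes in $a''$.

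Moreover $1<\omega_{k+1}/\omega_k<2$. Hence the frequencies in $a'$ satisfy no integer relation of order at most four.

*The cubic terms.* Let $\mathcal E^d$ be $\mathcal E$ with $(d_0,\sigma_0)$ replaced by $(d,\sigma)$ and with the same $\nu$. For $|z|\le1$,
$$\Gamma+\mathcal E^d-\mathcal E=\mathcal C(a)+O(\varepsilon'\mathcal N),$$
where $\mathcal C$ is a cubic form with coefficients $O(\varepsilon')$. For $|z|\ge\frac12$, the left side is $O(\varepsilon'\mathcal N)$.

By nonresonance, $\mathcal C(a',0)$ is the derivative along $\dot a=i\Omega a$ of a cubic form $\mathcal C'(a')$ with coefficients $O(\varepsilon')$. By the spectral gap, the rest of $\mathcal C$ is bounded by
$$C\varepsilon'|a''||a|^2\le\tfrac1{16}\sum g_k|a_k|^2+C\varepsilon|a|^4.$$

*The storage.* Let $\chi$ be a cutoff equal to one for $|z|\le\frac12$ and to zero for $|z|\ge1$. Set
$$W=\frac N\gamma\int_0^V\nu-Q+\chi\,\mathcal C'+\sum\frac{g_k}{2\omega_k}s_kw_k,\qquad Q=\frac1{\sqrt r}\int_0^1(1-t)\,\mathcal E(V,w^t)\,dt.$$
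The derivative of $Q$ along $\dot a=i\Omega a$, with $V$ fixed, is $\bar{\mathcal E}-\mathcal E$. The expression inside the absolute value in (14) therefore equals
$$\big[\Gamma+\mathcal E^d-\mathcal E-F^0\cdot d(\chi\mathcal C')\big]+\big[\dot V\,Q_V+n\cdot Q_w\big]-\sum\frac{g_k}{2\omega_k}s_kn_k-\frac1{4\alpha}\sum\omega_k^2W_{w_k}^2.$$
The first bracket is bounded by $C\varepsilon\mathcal N+\frac1{16}\sum g_k|a_k|^2$, by the previous step. For the other terms we use the following bounds.

- Near the origin, $\dot V/\gamma$, $n/\gamma$ and $Q_V$ are $O_2$, and $Q_w=O_3$.
- Everywhere, $|\dot V|\le C\gamma$, $|n|\le C\gamma|a|$, $|Q_V|\le C(1+|V|)$ and $|Q_w|\le C|a|$.

The second bracket is thus $O(\gamma\mathcal N)$. The third term is bounded by $\frac1{16}\sum g_k|a_k|^2+C\varepsilon\mathcal N$. The last is bounded by $C\alpha^{-1}\big(\mathcal N+\sum g_k^2|a_k|^2\big)$. Adding these bounds proves (14). ∎

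Since $G\ge0$ at $\beta_c$, and increasing $\beta$ cannot increase $\mathcal J$, Theorem III.1(a) follows.

## V. Beyond the onset: the optimal torus

We treat the two theorems together. Let $b=(b_1,\dots,b_n)$ collect the modes $a_k$ with $g_k=0$ at the onset, where $n=1$ or $2$. Let $y$ collect $V$ and the other modes. From now on, $\Omega$ denotes the onset frequencies of the modes in $b$.

Perturb the parameters so that the modes in $b$ have costs $-\mu^2\delta_j$. For $n=1$ we vary $\beta$ and take $\delta=1$. For $n=2$ we use (6), so $\delta=(1+\tau,1-\tau)$.

Constants may now depend on the onset parameters. They are uniform in $\tau$ and over the box of §III-B, and the normal form below depends continuously on these parameters.

### A. Normal form

Give weight one to $b$ and $\mu$, and weight two to $y$, $p_b$ and $p_y$. Put $e_j=|b_j|^2/2$. A quadratic Hamiltonian is *hyperbolic* if its Hamiltonian matrix has no eigenvalue on the imaginary axis.

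**Lemma V.1.** *There is a representation $(F_\mu,G_\mu)$, smooth in $\mu^2$, with the following properties. In suitable analytic coordinates near the origin, tangent to the identity and still called $(b,y)$, its Hamiltonian is analytic and*
$$H=p_b\cdot i\Omega b+\tfrac14|B_b^\top p_b|^2+H_y(y,p_y)-\mathcal U(e)+\mu^2\delta\cdot e+(\text{weight}\ge5).\tag{15}$$
*Here $H_y$ is quadratic and hyperbolic, and the quadratic forms $-H_y(y,0)$ and $\mathcal U(e)$ are positive definite. Near the origin $G_0\ge c(|b|^4+|y|^2)$, and everywhere*
$$G_0\ge c\mathcal N,\qquad G_\mu\ge\tfrac12G_0-C\mu^4.\tag{16}$$
*For $n=2$, with an implied constant depending only on $N$,*
$$\mathcal U(e)=\frac{d_0}{96N}\big(5e_1^2+4e_1e_2+5e_2^2\big)+O(\varepsilon|e|^2).\tag{17}$$

*Proof.* Use the first representation of §IV-A at the perturbed parameters, keeping the coordinates $a$ and the storage $W$ from the onset. The drift $F$ changes by $O(\mu^2|a|)$. The function $G$ changes by $O(\mu^2|a|^2)$ globally, and the part of this change of weight at most four is $-\mu^2\sum\delta_j(\operatorname{Re}b_j)^2$.

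At $\mu=0$, (14) shows that $G$ begins with a polynomial $G^{(4)}(b,y)\ge c(|b|^4+|y|^2)$ of weight four. The linear part of $F$ is $(i\Omega b,Ay)$. The pair $(A,B_y)$ is stabilizable, because each mode is controllable and $V$ is stable. Hence
$$H_y=p_y\cdot Ay+\tfrac14|B_y^\top p_y|^2-G^{(4)}(0,y)$$
is hyperbolic, as in the standard linear-quadratic regulator.

*Removing terms.* Let $\mathcal L$ denote differentiation along $\dot b=i\Omega b$, and let $\langle\cdot\rangle$ denote the average over the phases of $b$. We make three changes.

First, nonresonance allows a quadratic change of $b$ that removes the terms quadratic in $b$ from $F_b$.

Second, let $F^{(2)}(b)$ be the part of $F_y$ quadratic in $b$. Solve
$$\mathcal LY=AY+F^{(2)}+B_yU,\qquad \mathcal L\Pi=-A^\top\Pi+\partial_yG^{(4)}(b,Y),\qquad U=\tfrac12B_y^\top\Pi$$
for quadratic maps $Y(b)$ and $\Pi(b)$. This is possible because $\mathcal L$ has imaginary spectrum and $H_y$ is hyperbolic. Use $y-Y(b)$ as the new $y$, and add the storage $\Pi(b)\cdot(y-Y(b))$. This cancels the terms of weight four that are linear in $(y,p_y)$. The remaining quartic in $b$ is $-|U|^2-G^{(4)}(b,Y)$.

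Third, add a storage of weight four in $(b,\mu)$ that replaces the terms in $(b,\mu)$ of that weight by their averages. We obtain (15), with
$$\mathcal U=\big\langle|U|^2+G^{(4)}(b,Y)\big\rangle\ge c|b|^4.\tag{18}$$

*The quartic coefficient.* By convexity, $(Y,U)$ minimizes the average in (18) among quadratic maps satisfying $\mathcal LY=AY+F^{(2)}+B_yU$, with multiplier $\Pi$. The $V$-component of this constraint forces
$$V=\tfrac d2\langle m_2\rangle+O(\gamma|b|^2).$$
Taking the terms of weight four in (14), and using (13), gives
$$\mathcal U\ge\frac{Nd_0}{24}\big(\langle m_4\rangle-\langle m_2\rangle^2\big)-C_N\varepsilon|e|^2.$$

For the matching upper bound, set the other components of $Y$ to zero. Their quadratic forcing enters only the equations for $w_k$ and is $O\big((\gamma+\varepsilon'/\alpha)|b|^2\big)$. It can be cancelled by an input with $|U|^2\le C_N\varepsilon|b|^4$. The upper estimate in (14) then applies.

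Finally, for the two middle modes,
$$\sum_i\phi_m(i)^4=\sum_i\phi_{m+1}(i)^4=\frac3{2N},\qquad \sum_i\phi_m(i)^2\phi_{m+1}(i)^2=\frac1{2N}.$$
The last identity uses $\phi_{N-m}(i)^2=\frac2N-\phi_m(i)^2$. Therefore
$$N\langle m_2\rangle=e_1+e_2,\qquad N^2\langle m_4\rangle=\tfrac94(e_1^2+e_2^2)+3e_1e_2.$$
This proves (17), and with (18) it gives positive definiteness of $\mathcal U$.

*Globalization.* Let $W_1$ be the total local storage just added. Replace it by $\chi W_1$, where $\chi$ is a cutoff depending on $|z|^2/\rho^2$ in the original coordinates.

At $\mu=0$, both $-H(z,0)$ and $-H(z,dW_1)$ are at least $c(|b|^4+|y|^2)$ near the origin. By convexity of $H$ in $p$, so is $-H(z,\chi\,dW_1)$. Where $d\chi\ne0$ we have $|z|\asymp\rho$ and
$$W_1=O(\rho^2|y|+\rho^4),\qquad dW_1=O(\rho^2),\qquad F\cdot d|z|^2=O(|y|^2+\rho^3).$$
The extra term $W_1\,d\chi$ thus changes $H$ by $O\big(\rho(|y|^2+\rho^4)\big)$. This is absorbed for a small fixed $\rho$, which proves the bounds on $G_0$.

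The difference $G_\mu-G_0$ is $O(\mu^2|z|^2)$ on bounded sets and $O(\mu^2|a|^2)$ outside the cutoff. Hence $|G_\mu-G_0|\le C\mu^2(\sqrt{G_0}+G_0)$, which gives (16). ∎

Let $e^*$ minimize $\mathcal U(e)-\delta\cdot e$, and let $-j^*<0$ be the minimum. All entries of $e^*$ are positive. For $n=2$ this follows from (17), since $\delta_1/\delta_2\in[\frac12,2]\subset(\frac25,\frac52)$.

By Lemma V.1, wherever $G_\mu\le0$ we have
$$b=O(\mu),\qquad y=O(\mu^2),\qquad G_\mu\ge\mathcal U(e)-\mu^2\delta\cdot e-C\mu^5.\tag{19}$$
The curve $b_j=\mu\sqrt{2e_j^*}\,e^{i\Omega_jt}$, $y=0$, has residual $O(\mu^3)$ in Lemma IV.1. The resulting motion and (19) together give
$$\mathcal J^*=\mu^4j^*+O(\mu^5).\tag{20}$$

### B. An exact optimality certificate

Asymptotic estimates cannot exclude gaits of very long period, so we need an exact solution. The next lemma is a version of the hyperbolic KAM theorem [13], [14], proved in Appendix B.

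Use canonical variables $(\theta,I)\in\mathbb T^n\times\mathbb R^n$ and $Z=(q,p)$, with symplectic matrix $\mathbb J$ for $Z$. Let $|\cdot|_\rho$ be the supremum norm on the complex domain $|\operatorname{Im}\theta|,|I|,|Z|<\rho$. Let $[R]$ be the Taylor polynomial of $R$ of degree at most one in $(I,Z)$.

**Lemma V.2.** *Given the dimensions, $\rho$ and $K$, there are $\kappa_0,C>0$ with the following property. Let*
$$\hat H=h^0+\varpi^0\cdot I+\tfrac12Z\cdot MZ+R$$
*be real analytic, with $M$ constant and symmetric, $|R|_\rho\le K$ and $\kappa:=|[R]|_\rho\le\kappa_0$. Suppose that, for every real $\varpi'$ with $|\varpi'-\varpi^0|\le1$, the operator*
$$\varpi'\cdot\partial_\theta-\mathbb J\hat H_{ZZ}(\theta,0,0)$$
*has an inverse of norm at most $K$ on the bounded analytic functions on each strip of half-width at most $\rho$.*

*Then one can choose a vector $\varpi$ with $|\varpi-\varpi^0|\le1$ so that the following holds. If*
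$$|k\cdot\varpi|\ge2|k|^{-6}\qquad\text{for all }k\in\mathbb Z^n\setminus\{0\},\tag{21}$$
*then an analytic storage $\hat W(\theta,q)$ and an analytic change of the state $(\theta,q)$ bring $\hat H$ to the form*
$$h+\varpi\cdot I+\tfrac12Z\cdot MZ+R',\qquad [R']=0,\qquad |h-h^0|+|R'-R|_{\rho/2}\le C\kappa.$$
*The storage and the displacement of the state are at most $C\kappa$ on the domain of size $\rho/2$. For a family of such Hamiltonians depending continuously on a parameter in a metric space, $\varpi$ can be chosen continuous.*

The constants do not depend on the sizes of $\varpi^0$ and $M$. In our application both are of order $1/\mu$.

**Proposition V.3.** *For small $\mu$ there is a vector $\varpi$, continuous in the parameters, with $|\varpi-\Omega/\mu|\le1$ and the following property. If (21) holds, there are an analytic $n$-torus $\mathcal T$ and a representation in which*
$$G+\mathcal J^*\ge c_\mu\min\big(1,\operatorname{dist}(z,\mathcal T)^2\big),\qquad G+\mathcal J^*=0\ \text{ on }\mathcal T,\tag{22}$$
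*with $c_\mu>0$. The drift is tangent to $\mathcal T$, where it takes the form $\dot\varphi=\mu\varpi$. On $\mathcal T$ we have $b_j=\mu\sqrt{2e_j^*}\,e^{i\varphi_j}+O(\mu^{3/2})$.*

*Proof. Scaling.* In (15), put
$$b_j=\mu\sqrt{2(e_j^*+\xi_j)}\,e^{i\theta_j},\qquad y=\mu^{3/2}\hat y,\qquad p\cdot dz=\mu^3(I\cdot d\theta+p_\xi\cdot d\xi+\hat p\cdot d\hat y).$$
In the time variable $\mu t$, the Hamiltonian is $\hat H=H/\mu^4$. A monomial of weight $j$ and degree $l$ in $(y,p_y)$ contributes $O(\mu^{j-l/2-4})$. On a fixed complex domain we therefore have
$$\hat H=j^*+\mu^{-1}\big(\Omega\cdot I+H_y(\hat y,\hat p)\big)+R_1-\mathcal U(\xi)+R_2+O(\mu^{1/2}).\tag{23}$$
Here $R_1$ is quadratic in $(I,p_\xi)$ and $R_2$ is quadratic in $(\hat y,\hat p)$. Both have bounded coefficients depending on $(\theta,\xi)$. At $I=\xi=0$, $R_1$ is a sum of positive multiples of $p_{\xi_j}^2\cos^2\theta_j$.

This is the form required in Lemma V.2, with $q=(\xi,\hat y)$ and $\kappa=O(\mu^{1/2})$.

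*Invertibility.* Up to $O(\mu^{1/2})$, the operator in Lemma V.2 has two diagonal blocks. For a constant hyperbolic matrix $\Lambda$, the operator $\varpi'\cdot\partial_\theta-\Lambda$ is inverted by integrating its Green's function along $\theta-t\varpi'$. The norm of this inverse is bounded independently of the real vector $\varpi'$ and of the strip.

The $(\hat y,\hat p)$ block has matrix $\mu^{-1}\Lambda+O(1)$ with $\Lambda$ hyperbolic. Its inverse is therefore $O(\mu)$.

The $(\xi,p_\xi)$ block has matrix $\bar\Lambda+\tilde\Lambda(\theta)$, where $\tilde\Lambda$ contains only the harmonics $e^{\pm2i\theta_j}$. The mean $\bar\Lambda$ is hyperbolic, because its Hamiltonian is a positive definite form in $p_\xi$ minus $\mathcal U(\xi)$. Conjugation by $1+(\varpi'\cdot\partial_\theta)^{-1}\tilde\Lambda=1+O(\mu)$ reduces this matrix to $\bar\Lambda+O(\mu)$.

A Neumann series now gives a uniform bound on the full inverse, so Lemma V.2 applies.

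*The local certificate.* Assume (21), and call the new state coordinates $(\varphi,\xi',\hat y')$. Let $\mathcal T=\{\xi'=\hat y'=0\}$. Since $[R']=0$, the drift is tangent to $\mathcal T$ with frequency $\varpi$. By (23) and Cauchy's estimates,
$$h-\hat H(\cdot,d\hat W)\ge c\big(|\xi'|^2+|\hat y'|^2/\mu\big),$$
with equality on $\mathcal T$. Also $h=j^*+O(\mu^{1/2})$, and so
$$h-\hat H(\cdot,0)\ge c\big(|\xi|^2+|\hat y|^2/\mu\big)-C\mu^{1/2}.$$

*The global certificate.* Fix a small $\rho_1>0$. Multiply $\hat W$ by a cutoff $\chi=\chi_1(\xi)\chi_2(\hat y)$, each factor equal to one on the ball of radius $\rho_1$ and to zero outside the ball of radius $2\rho_1$.

Where $\chi\neq1$ in this region, the two bounds above and convexity give $h-\hat H(\cdot,\chi\,d\hat W)\ge c$. They give the stronger bound $c/\mu$ where $|\hat y|\ge\rho_1$.

The remaining term $\hat W\,d\chi$ is $O(\mu^{1/2})$ and has no $d\theta$ component. It changes $\hat H$ by $O(\mu^{1/2})$ where $d\chi_2=0$, and by $O(\mu^{-1/2})$ elsewhere. Both errors are absorbed.

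Outside this region, (19) gives $G_\mu+\mu^4h\ge c\mu^4$. Adding the storage $\mu^3\chi\hat W$ thus proves (22) with $\mu^4h$ in place of $\mathcal J^*$. By (8), every motion has $\mathcal J\le\mu^4h$. The motions on $\mathcal T$ with $u=0$ attain this value, so $\mathcal J^*=\mu^4h$. ∎

### C. Proofs of the theorems

By (8) and (22), every optimal motion satisfies
$$\liminf_{T\to\infty}\frac1T\int_0^T\big(|u|^2+\operatorname{dist}(z,\mathcal T)^2\big)dt=0.$$
In particular, a periodic gait is optimal exactly when it lies on $\mathcal T$ with $u=0$.

**Proof of Theorem III.1(b).** For $n=1$, condition (21) holds for all small $\mu$, and $\mathcal T$ is a single periodic orbit of frequency $\Omega+O(\mu)$. Positivity of $\mathcal J^*$ follows from (20). ∎

**Proof of Theorem III.2.**

*The frequency ratio.* At the onset the ratio is
$$\lambda_0=\frac{\omega_m}{\omega_{m+1}}=\tan\frac{m\pi}{2N}\in(0,1).$$
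This number is algebraic. It is irrational, because $0$ and $\pm1$ are the only rational tangents of rational multiples of $\pi$ [17]. Roth's theorem [18] gives $c_0>0$ such that
$$|k_1\lambda_0+k_2|\ge2c_0|k|^{-2}\qquad\text{for all }k\in\mathbb Z^2\setminus\{0\}.\tag{24}$$

Let $\mathcal D$ be the closed set of $\lambda$ with $|k_1\lambda+k_2|\ge c_0|k|^{-6}$ for all $k\ne0$. Within distance $t$ of $\lambda_0$, this condition can fail only for $|k|\ge(c_0/t)^{1/3}$. The excluded length is therefore $O(t^{4/3})$. So $\mathcal D$ contains $\lambda_0$ and has positive measure in each one-sided neighborhood of $\lambda_0$.

The function $\lambda=\varpi_1/\varpi_2$ is continuous on $\mathcal W$ and tends to $\lambda_0$ as $\mu\to0$. Define $\mathcal G=\lambda^{-1}(\mathcal D)$. Since $\varpi_2\to\infty$ as $\mu\to0$, condition (21) holds on $\mathcal G$.

*No best periodic gait.* On $\mathcal G$ the flow on $\mathcal T$ has no periodic orbit, so no periodic gait is optimal. Now traverse $\mathcal T$ with a nearby commensurate frequency vector. Lemma IV.1 gives a periodic gait along which $|u|+\operatorname{dist}(z,\mathcal T)$ is as small as we wish. Its performance approaches $\mathcal J^*$.

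*Optimality controls the ratio.* Fix a ray and a point $\mu\in\mathcal G$ on it. We show that
$$|\lambda(\mu')-\lambda(\mu)|\le C_\mu|\mu'-\mu|\qquad\text{for all }\mu'\in\mathcal G\text{ near }\mu.\tag{25}$$

A motion for $\mu'$ is also a motion for $\mu$, once $f$ is adjusted to keep $f-\zeta D\dot x$ unchanged. Both rewards, $\ell$ and $\ell'$, are then smooth functions of the variables $(z,u)$ of the certificate at $\mu$. The two optimal tori lie in a fixed bounded region of these variables, away from $b_1b_2=0$.

Write $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ for time averages on the two tori, and put $\Delta^2=\langle|u|^2+\operatorname{dist}(z,\mathcal T)^2\rangle'$. For every smooth $\Psi(z,u)$ on this region,
$$|\langle\Psi\rangle'-\langle\Psi\rangle|\le C_\mu\|\Psi\|_{C^{12}}\,\Delta.\tag{26}$$
To see this, use (21) to solve $\mu\varpi\cdot\partial_\varphi\psi=\Psi(\cdot,0)-\langle\Psi\rangle$ on $\mathcal T$, and extend $\psi$ to the state space. The function $\Psi-\langle\Psi\rangle-\dot\psi$ vanishes on $\mathcal T\times\{0\}$ and has Lipschitz constant at most $C_\mu\|\Psi\|_{C^{12}}$. Averaging it over the other torus gives (26).

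Optimality at $\mu'$ gives $\langle\ell'\rangle\le\langle\ell'\rangle'$. Combining this with (22) and (26),
$$c_\mu\Delta^2\le\langle\ell\rangle-\langle\ell\rangle'\le\langle\ell-\ell'\rangle-\langle\ell-\ell'\rangle'\le C_\mu|\mu'-\mu|\,\Delta.$$
Hence $\Delta\le C_\mu|\mu'-\mu|$. Apply (26) to $\Psi=\frac d{dt}\arg b_j$, whose averages are the frequencies. This proves (25).

*Positive measure.* By (25), $\lambda$ maps null subsets of $\mathcal G$ on a ray to null sets. Consider an initial segment $(0,\mu_1)$ of the ray. If $\lambda\equiv\lambda_0$ there, the whole segment lies in $\mathcal G$.

Otherwise, by continuity, the range of $\lambda$ contains an interval ending at $\lambda_0$. The image of $\mathcal G\cap(0,\mu_1)$ then has positive measure, and so $\mathcal G\cap(0,\mu_1)$ does too. Fubini's theorem completes part (a).

*Short periods.* Use the representation of Lemma V.1. Consider a $T$-periodic gait with $\mathcal J\ge0$, and let $\langle\cdot\rangle$ be its time average. By (16), $\langle|u|^2+G_0\rangle\le C\mu^4$.

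In the original modal coordinates, $|\dot b_j-i\Omega_jb_j|\le C(|u|+\sqrt{G_0}+\mu^2)$ everywhere. Parseval's identity gives
$$\operatorname{dist}\big(\Omega_j,\tfrac{2\pi}T\mathbb Z\big)^2\,\langle|b_j|^2\rangle\le C\mu^4.$$
Let $2\pi k_j/T$ be the multiple nearest to $\Omega_j$, so that $|k|\le C(1+T)$. Applying (24) to $k_2\Omega_1-k_1\Omega_2$ shows that one of the two distances is at least $c(1+T)^{-3}$. This also holds if $k=0$.

For $T\le\mu^{-1/4}$, one mode, say the second, therefore has $\langle|b_2|^2\rangle\le C\mu^{5/2}$. The coefficients of $\mathcal U$ are positive, so (19) gives, at every state,
$$G_\mu\ge-\frac{\mu^4\delta_1^2}{4\,\mathcal U(1,0)}-\mu^2|b_2|^2-C\mu^5.$$
Averaging and using (17), we obtain
$$\mathcal J\le\mu^4\Big(\frac{96N}{d_0}\cdot\frac{(1+|\tau|)^2}{20}+C_N\varepsilon+C\mu^{1/2}\Big).$$
On the other hand, (17) gives
$$j^*=\frac{96N}{d_0}\cdot\frac{6+14\tau^2}{84}+O(\varepsilon).$$
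Together with (20), this proves (7) for small $\mu_0$. ∎

## VI. Conclusion

Near the onset of locomotion, and in the regime (5), we determined the globally optimal motion of a soft crawler in two situations. With one cheapest mode it is a *periodic gait close to resonance*. With an odd number of segments and nearly tied middle modes, it is *quasi-periodic* on a parameter set of positive measure. On that set, OPC can approach the optimal performance but cannot attain it at any period.

Several questions remain open. We do not know what fraction of the wedge $\mathcal G$ occupies, or whether aperiodic optima persist far from the onset or outside (5). The case of even $N\ge4$ is also open. Our construction uses a pair of modes $(k,N-k)$ that are adjacent, and such a pair exists only for odd $N$.

## Appendix

### A. Proof of the friction inequality (Lemma IV.2)

A finitely supported law with $\mathbb E\sigma_0=0$ is a mixture of the point mass at zero and two-point laws with the same property. Variance is concave under mixing. It therefore suffices to treat two values $v_\pm=M\pm R$ with $|M|<R$.

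Put $\psi=-\sigma_0$ and $h(v)=v/\psi(v)=\frac v2\coth\frac v2+\frac{d_0}2v$. Let $\pi_\pm$ be the two probabilities, which are determined by $\mathbb E\psi=0$. Then
$$\mathbb EY=\pi_+\pi_-(\psi_+-\psi_-)(h_+-h_-),\qquad \operatorname{Var}Y=4\pi_+\pi_-R^2.$$
Define
$$S(t)=\frac{\sinh t}t,\qquad P=\frac{S(R)-S(M)}{\cosh R-\cosh M},\qquad E(M)=2\cosh M+\sqrt3\sinh M.$$
The addition formulas give
$$\psi_+-\psi_-=\frac{6\sinh R}{\cosh R+E(M)},\qquad h_+-h_-=R(d_0+MP).$$
The claim is thus equivalent to
$$3S(R)\big(1+\sqrt3MP\big)<\cosh R+E(M).\tag{A.1}$$

*Preliminary bounds.* As a function of $\cosh t$, $S$ is concave, because its slope is
$$\frac{t\coth t-1}{t^2}=\sum_{j\ge1}\frac2{t^2+j^2\pi^2}.$$
Consequently
$$1\le\frac{3(R\cosh R-\sinh R)}{R^3}\le3S(R)P\le L,$$
where
$$L=\frac{3S(R)(S(R)-1)}{\cosh R-1}=\frac3{R^2}\Big(\cosh R+1-R\coth\frac R2\Big).$$
Taylor expansion also gives
$$g:=\cosh R+2-3S(R)\ge\frac{R^4}{60}\Big(1+\frac{R^2}{21}\Big).$$

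*Case $M\le0$.* The left side of (A.1) is at most $3S(R)+\sqrt3M$. This is less than $\cosh R+2+\sqrt3M$, and $2+\sqrt3M\le E(M)$ by convexity.

*Case $M>0$ and $R\le3$.* Since $E(M)\ge2+\sqrt3M+M^2$, it suffices to prove $\frac34(L-1)^2<g$. The partial fraction expansion of $\coth$ gives $R\coth\frac R2\ge2+\frac{R^2}6-\frac{R^4}{360}$. Hence
$$L-1\le\frac3{R^2}\Big(\cosh R-1-\frac{R^2}2+\frac{R^4}{360}\Big).$$
The right side is a power series in $R^2$ with positive coefficients. It starts with $\frac2{15}R^2$ and is less than $1.6$ at $R=3$. It is therefore at most $\frac2{15}R^2(1+R^2/27)$ for $R\le3$. So
$$\tfrac34(L-1)^2\le\frac{R^4}{75}\Big(1+\frac{R^2}{27}\Big)^2<\frac{R^4}{60}\Big(1+\frac{R^2}{21}\Big)\le g.$$
After division by $R^4$, the middle inequality follows by convexity from its values at $R^2=0$ and $R^2=9$.

*Case $M>0$ and $R\ge3$.* Put $M_1=R(R-3)/(3\sqrt3)$. Since $\sinh R-R\le\cosh R-1$, we have $S(R)\ge LR/3$. Also $\cosh R\ge RS(R)$. Therefore
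$$3S(R)(1+\sqrt3MP)-\cosh R\le\sqrt3L(M-M_1)\le\sqrt3L\,e^{M-M_1-1}.$$
Now $L\le3(\cosh R+1-R)/R^2$, and this bound is less than $2.7$ at $R=3$. Because $\cosh R\ge6R-11$, its logarithmic derivative is at most
$$\frac65-\frac2R\le\frac{2R-3}{3\sqrt3}=\frac{dM_1}{dR}.$$
Thus $L\le2.7e^{M_1}$. Finally, $2.7\sqrt3\,e^{M-1}<\frac{2+\sqrt3}2e^M<E(M)$. This proves (A.1). ∎

### B. Proof of the KAM lemma (Lemma V.2)

We use a Newton iteration with Fourier truncation; compare [16]. Put
$$\rho_j=\tfrac\rho2(1+2^{-j}),\qquad \kappa_j=\kappa_0^{(3/2)^j},\qquad K_j=C_13^j\log(1/\kappa_0),\qquad t=\kappa/\kappa_0.$$
At step $j$, the symbol $\lesssim$ allows a factor $C^{j+1}$, with $C$ independent of $\kappa_0$. It also allows the domain to shrink by a fixed fraction of $\rho_j-\rho_{j+1}$.

*One step.* Suppose that the Hamiltonian is
$$H_j=h^j+\varpi^j\cdot I+\tfrac12Z\cdot MZ+R_j,$$
where $E=[R_j]=E_0+E_1\cdot Z+E_2\cdot I$ satisfies $|E|_{\rho_j}\le t\kappa_j$. Suppose also that $R_j-R$ and $\varpi^j-\varpi^0$ are small. We perform the step if
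$$|k\cdot\varpi^j|\ge|k|^{-6}\qquad\text{for }0<|k|\le K_j.\tag{B.1}$$

Put $H'=H_j-E$ and $\partial=\varpi^j\cdot\partial_\theta$. Define $S=S_0(\theta)+S_1(\theta)\cdot Z+S_2(\theta)\cdot I$ by solving, in order,
$$\begin{aligned}
\partial S_0&=E_0-\Delta h,\\
(\partial-\mathbb JH'_{ZZ})\,\mathbb JS_1&=\mathbb J\big(E_1-H'_{ZI}\nabla S_0\big),\\
\partial S_2&=E_2-H'_{II}\nabla S_0+H'_{IZ}\mathbb JS_1-\Delta\varpi.
\end{aligned}$$
Derivatives of $H'$ are evaluated at $I=Z=0$. The constants $\Delta h$ and $\Delta\varpi$ remove the means. The first and third equations are solved only for the harmonics $0<|k|\le K_j$. The second is solvable by hypothesis and a Neumann series.

By (B.1) and Cauchy's estimates,
$$|S|+|\Delta h|+|\Delta\varpi|\lesssim t\kappa_j.$$
For $C_1$ large, the discarded Fourier tails are $\lesssim t\kappa_j^2$. Up to these tails, the three equations say that
$$E+[\{H',S\}]=\Delta h+\Delta\varpi\cdot I.\tag{B.2}$$

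The Poisson bracket of $\varpi^j\cdot I+\frac12Z\cdot MZ$ with $S$ has degree at most one in $(I,Z)$. It can therefore be read off from (B.2), and it is $\lesssim t\kappa_j$ whatever the sizes of $\varpi^j$ and $M$. Thus $|\{H_j,S\}|\lesssim t\kappa_j$.

Compose $H_j$ with the time-one flow of $S$, and add $\Delta h$ and $\Delta\varpi$ to $h^j$ and $\varpi^j$. Taylor's formula and (B.2) give
$$|R_{j+1}-R_j|\lesssim t\kappa_j,\qquad |[R_{j+1}]|\lesssim t\kappa_j^2.$$
This closes the induction when $\kappa_0$ is small.

*The limit.* Each $S$ is affine in the momenta $(I,p)$. Its flow is a state change of the form $(\theta,q)\mapsto(\theta+\Theta(\theta),\,q+\Xi(\theta))$, combined with a storage affine in $q$. Such transformations are closed under composition. Their sizes sum to $O(\kappa)$. If every step can be performed, they converge to the transformation claimed.

*Choice of $\varpi$.* The parameters for which steps $0,\dots,j$ can be performed form a closed set. On it, the increment $\Delta\varpi$ at step $j$ is continuous and at most $C^{j+1}\kappa_j$. By Tietze's theorem, extend this increment continuously to all parameters, with the same bound.

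Let $\varpi$ be $\varpi^0$ plus the sum of the extended increments. It is continuous, and for small $\kappa_0$ it satisfies $|\varpi-\varpi^j|\le K_j^{-7}$ for every $j$. If $\varpi$ satisfies (21), then (B.1) holds at each step by induction, and the iteration converges. ∎
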